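# A single-exponential approximation scheme for packing splittable items with cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bin packing with splittable items and cardinality constraints, $n$ items of arbitrary positive sizes are packed into the smallest possible number of unit bins. An item can be cut into parts, and a bin accepts parts of at most $k$ items. Epstein, Levin and van Stee gave an efficient polynomial-time approximation scheme for $k=o(n)$. Its running time is exponential in a high power of $1/\varepsilon$.

We reduce the exponent to a linear one. For every $k\ge2$, our deterministic algorithm uses at most $\lceil(1+\varepsilon)\mathrm{OPT}\rceil$ bins and performs $2^{O(1/\varepsilon)}+O(n\log n)$ arithmetic operations. It gives a $(1+\varepsilon)$-approximation within the same bound if $k$ is fixed or $k\le\varepsilon n$, and within $2^{O(k/\varepsilon)}+O(n\log n)$ operations in general.

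For no fixed $k$ can the exponent of a $(1+\varepsilon)$-approximation be reduced to $o(1/\varepsilon)$, unless PARTITION can be solved in time subexponential in the number of integers.

## 1 Introduction

We are given a set $I$ of $n$ items with rational sizes $s_i>0$, and an integer $k\ge2$. Bins have size 1, while items can be larger. Each item may be cut into any number of parts. A packing places the parts so that every bin holds a total size of at most 1 and parts of at most $k$ items. The minimum number of bins is denoted by $\mathrm{OPT}$.

Chung et al. [1] proposed the case $k=2$ as a model of memory allocation, in which bins are memories, items are the demands of processors, and $k$ is the number of ports of a memory. The problem is strongly NP-hard for each fixed $k\ge2$ [1, 3].

A $(1+\varepsilon)$-approximation always uses at most $(1+\varepsilon)\mathrm{OPT}$ bins. An *efficient polynomial-time approximation scheme* (EPTAS) provides one for every $\varepsilon>0$, with a running time bounded by a function of $\varepsilon$ times a fixed polynomial in the input length. Our subject is the growth of this function. We measure time by counting arithmetic operations, including comparisons and rounding to integers. All numbers have length polynomial in the input length and $1/\varepsilon$.

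The first algorithms had ratio $3/2$ for $k=2$ [1] and $2-1/k$ for general $k$ [3]. Kling et al. [12] later obtained the asymptotic ratio $1+1/(k-1)$ with a fast algorithm. The closest work to ours is by Epstein, Levin and van Stee [2], whose main theorem is an EPTAS for $k=o(n)$. They also showed that a ratio below $3/2$ is NP-hard to achieve for $k=n/2$. Their scheme enumerates trees of rounded items. Their bound on the number of trees is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ for $k=2$ and is larger for $k\ge3$, and inputs with up to $\varepsilon^{-10}$ items are solved exhaustively.

In the dual problem, the number of bins is fixed and their size is minimized. Jaykrishnan and Levin [10] gave an EPTAS for it, answering a question of [2]. For classical bin packing, Jansen et al. [6] showed how to find a packing with $\mathrm{OPT}+1$ bins in time $2^{O(\mathrm{OPT}\log^2\mathrm{OPT})}+O(n)$.

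**Our results** For every $k\ge2$ we find a packing with at most $\lceil(1+\varepsilon)\mathrm{OPT}\rceil$ bins in time $2^{O(1/\varepsilon)}+O(n\log n)$, where the constants do not depend on $k$ (Theorem 1). The ceiling can be removed within the same bound if $k\le\varepsilon n$, and in time $2^{O(k/\varepsilon)}+O(n\log n)$ for any $k$ (Theorem 2). This strengthens the main theorem of [2]. A reduction from PARTITION gives a matching conditional lower bound on the exponent $k/\varepsilon$ (Theorem 3).

Grouping in the style of [4, 11] leaves $O(\varepsilon^{-1}\log(1/\varepsilon))$ item types, which is too many to count individually in a table of size $2^{O(1/\varepsilon)}$. We use a dynamic program that repeatedly halves a solution, an idea that Jansen and Rohwedder [9] applied to integer programs. Our states are approximate, and different size classes need high precision at different depths of the recursion.

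This works directly when no piece of the solution contains many copies of one type. We record large bundles of equal items by a short sketch instead. A repair procedure, based on majorization [5] and on the rounding of Shmoys and Tardos [16], shows that the sketch loses little. Bundles of equal items also appear, for a different purpose, in the support bound of Jansen, Ohnesorge and Pirotton [8].

In what follows, $0<\varepsilon\le1$, and $d=\Theta(1/\varepsilon)$ is a power of two with $d\ge2$, fixed in Section 2.5.3. Logarithms are binary, and all constants hidden by $O(\cdot)$ are absolute.

## 2 A single-exponential approximation scheme

Let $q=k-1$. For a nonempty multiset $S$ of items with total size $s(S)$, define
$$f(S)=\left\lceil\max\left\{s(S),\frac{|S|-1}{q}\right\}\right\rceil ,$$
and let $f(\emptyset)=0$. We first express the problem as a partition problem, using two elementary lemmas for which we claim no novelty. For $k=2$, the first is essentially Walker's alias construction [17]; see [12, 13] for related algorithms. The second uses the graph view of a packing from [1, 2].

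**Lemma 1** *A set $S$ can be packed into $f(S)$ bins in time $O(|S|\log(|S|+1))$, where identical bins are listed once with their multiplicity.*

**Proof** Let $b=f(S)\ge1$. If $b>|S|$, then $b=\lceil s(S)\rceil$ and $\sum_{i\in S}\lfloor s_i\rfloor\ge b-|S|$. We fill $b-|S|$ bins with single parts of size 1, and continue with $b=|S|$. Thus we may assume $b\le|S|$.

Let $p=\max\{1,\lceil(|S|-1)/b\rceil\}\le q$. Add items of size zero until there are $pb+1=O(|S|)$ items, and enlarge one item so that the total size is $b$. If $b=1$, everything fits into one bin.

Otherwise, by averaging, the $p$ smallest items have total size below 1, and the $p+1$ largest have total size at least 1. Let $A_x$ consist of the $x$ largest and the $p-x$ smallest items. Take the maximum $x\le p$ with $s(A_x)\le1$. Then $A_x$ and the $(x+1)$st largest item together have size at least 1. Fill a bin with $A_x$ and a part of that item, and keep its remainder as an item, even if it has size zero. There remain $p(b-1)+1$ items of total size $b-1$, and we repeat.

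Each step inspects $O(p)$ items at the two ends of the sorted order, so a balanced search tree gives the time bound. □

**Lemma 2** *$\mathrm{OPT}$ is the minimum of $\sum_S f(S)$ over all partitions of $I$. An optimal packing can be found in time $2^{O(n)}$.*

**Proof** By Lemma 1, every partition gives a packing of the stated cost. Conversely, take an optimal packing and join each item to the bins that hold its parts. A connected component with item set $S$ and $b$ bins has at least $|S|+b-1$ edges and at most $kb$ edges. Hence $|S|-1\le qb$. Also $s(S)\le b$, so $f(S)\le b$. A best partition is found by dynamic programming over subsets. □

For the rest of this section we multiply all sizes by $q$. The *size* of item $i$ now means $u_i=qs_i$, so that $f(S)=\lceil\max\{u(S),|S|-1\}/q\rceil$.

If $u(I)\ge n-1$ or $q\ge n-1$, then $f(I)=\lceil s(I)\rceil$, and Lemma 1 gives an optimal packing. Otherwise we use $n/k\le\mathrm{OPT}\le f(I)$ to obtain the following bounds, which we assume from now on:
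$$u(I)<n,\qquad n/2\le q\cdot\mathrm{OPT}\le2n. \tag{1}$$

### 2.1 Cutting and grouping the items

Cut every item of size $u>d$ into $\lceil u/d\rceil$ equal items, and call the result $I'$. At most $n/d$ items are added, so $|I'|\le2n$. A packing of $I'$ is also a packing of $I$.

*Class* 0 contains the items of $I'$ of size at most 1. For $j\ge1$, class $j$ contains those with size in $(2^{j-1},2^j]$. We only consider classes up to the last nonempty one, so $2^j\le d$. If class $j$ has $n_j$ items, then $\sum_j2^jn_j\le|I'|+2u(I)\le4n$.

Let $\tau_j$ be the smallest integer power of two, possibly with a negative exponent, that is at least
$$\frac1d\sum_{j'\ge j}(3/2)^{j'-j}\,n_{j'}.$$
This expression decreases by a factor of at least $3/2$ when $j$ increases by one. Using also $\sum_{r\ge0}(3/4)^r=4$, we get
$$n_j\le d\tau_j,\qquad \tau_j\ge\tau_{j+1},\qquad \tau_j\ge2\tau_{j+2},\qquad \sum_j2^j\tau_j\le\frac{32n}{d}. \tag{2}$$

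We now define a rounded input $I''$.

- If $\tau_j\le1$, every item of class $j$ keeps its size and forms a *type* of its own.
- If $\tau_j>1$, sort the class by nondecreasing size and split it into consecutive groups of $\tau_j$ items. Delete the last group if it is incomplete. Each remaining group becomes a type, and its items are rounded down to the smallest size in the group.

Each class has at most $d$ types. We number them in sorted order.

A *slot* is a place for one item. It has a type, and its size is the size of that type.

**Lemma 3** *Let $e\ge0$ be an integer, and consider a collection of slots of class $j$. Suppose that, for every $i$, the number of slots of type at least $i$ is at least the number of class-$j$ items of $I''$ of type at least $i$, minus $e$. Then all but at most $2\tau_j+e$ class-$j$ items of $I'$ can be assigned to distinct slots that are large enough for them.*

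**Proof** Discard the $e$ items of highest type from this class of $I''$. Match the others to the slots, taking both in order of decreasing type. By the assumption, each item gets a slot of at least its own type. This suffices if $\tau_j\le1$. Otherwise, give the slots matched to type $i+1$ to the original items of group $i$. This additionally omits only the last complete group and the incomplete group. □

### 2.2 Patterns and selections

We will need the following estimate twice.

**Lemma 4** *The number of vectors $w\in\mathbb Z^D$ with $\|w\|_1\le\rho$ is $2^{O(D^{13/14}\rho^{1/14})}$.*

**Proof** We may assume that $D$ and $\rho$ are positive integers. Separating positive and negative parts gives the bound $\binom{2D+\rho}{\rho}$. Let $x=\min\{2D,\rho\}$ and $y=\max\{2D,\rho\}$. The logarithm of this bound is
$$O\big(x(1+\log(y/x))\big)=O\big(x^{13/14}y^{1/14}\big),$$
and $x^{13/14}y^{1/14}\le(2D)^{13/14}\rho^{1/14}$. □

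A *pattern* is a nonempty sub-multiset $S$ of $I''$, described by its types, such that $qf(S)<d$. It satisfies $|S|\le d$ and $u(S)<d$, so it has at most $2d\,2^{-j}$ items of class $j$. By Lemma 4, there are $2^{O(d\sum_j2^{-j/14})}=2^{O(d)}$ patterns, and they can be listed in time $2^{O(d)}$.

A *selection* is a multiset of patterns together with a multiset of types, called its *loose items*. Each loose item and each item of a pattern is regarded as a slot. The *cost* of the selection is $\max\{g_1,g_2\}$, where
$$g_1=\sum_{\text{patterns }S}qf(S)+\sum_{\text{loose }i}1,\qquad g_2=\sum_{\text{patterns }S}qf(S)+\sum_{\text{loose }i}\frac{\lceil du_i\rceil}{d}.$$

**Lemma 5** *There is a selection of cost at most $q\cdot\mathrm{OPT}+3n/d$ whose slots are exactly the items of $I''$.*

**Proof** Take an optimal partition from Lemma 2. By (1), at most $2n/d$ of its sets satisfy $qf(S)\ge d$, and they contain all the items that were cut. Make all items of these sets, or their pieces, loose. Such a set has $|S|\le qf(S)+1$ and $u(S)\le qf(S)$. Cutting adds at most $n/d$ items, and rounding up to multiples of $1/d$ adds at most $2n/d$ to the total size.

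Passing to $I''$ only deletes and shrinks items. It increases neither $g_1$ nor $g_2$, and it turns the other sets into patterns or empty sets. □

**Lemma 6** *Suppose that some items of $I'$ are assigned to a selection of cost $g$ in the following way.*

- *Every loose item receives at most one item, which is no larger than itself.*
- *Every pattern $S$ receives at most $|S|$ items, of total size at most $u(S)+o_S$, where $o_S\ge0$ is an integer.*

*Let $\Lambda$ be $\sum_So_S$ plus $2^j$ for each unassigned item of class $j$, summed over all classes. Then $I$ can be packed into at most $\lceil(g+\Lambda)/q\rceil$ bins in time $O(n\log n)$.*

**Proof** Use Lemma 1 to pack the content of each pattern with $o_S=0$ into at most $f(S)$ bins. Let $\beta$ be the sum of these values $f(S)$, and let $R$ be the set of all other items of $I'$.

A pattern with $o_S\ge1$ contributes at most $qf(S)+o_S$ to each of $|R|$ and $u(R)$. Therefore $|R|\le g_1-q\beta+\Lambda$ and $u(R)\le g_2-q\beta+\Lambda$. By Lemma 1, $R$ fits into $\lceil(g+\Lambda)/q\rceil-\beta$ bins. □

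### 2.3 An algorithm for the case $n\ge d^4$

When there are many items, it is enough to round a linear program, as in [2, 4].

**Lemma 7** *If $n\ge d^4$, a packing with at most $\lceil\mathrm{OPT}+O(n/(qd))\rceil$ bins can be found in time $2^{O(d)}+O(n\log n)$.*

**Proof** Introduce a nonnegative variable for each pattern and for each type of loose item. Minimize $g$ subject to $g\ge g_1$, $g\ge g_2$, and the condition that each type has at least as many slots as it has items in $I''$. By Lemma 5, the optimum is at most $q\cdot\mathrm{OPT}+3n/d$.

The program has $2^{O(d)}$ variables, $O(d\log d)$ constraints apart from nonnegativity, and coefficients of $O(\log n)$ bits. We find a basic optimal solution in time $2^{O(d)}(\log n)^{O(1)}\le2^{O(d)}+O(n)$. Rounding up its $O(d\log d)$ nonzero variables raises the cost by $O(d^2\log d)=O(n/d)$.

The resulting selection has $O(n)$ slots. Apply Lemma 3 with $e=0$, and then Lemma 6. By (2), $\Lambda=O(n/d)$. □

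### 2.4 A sketch for large bundles

The next lemma combines two standard rounding arguments.

**Lemma 8** *Let $v_1\le\dots\le v_N$ be sizes of slots, and let $w_1\le\dots\le w_N$ be sizes of objects. Suppose that $\sum_{i\le r}w_i\le\sum_{i\le r}v_i$ for all $r$. Given a partition of the slots into sets, we can find in polynomial time a bijection of objects to slots in which every set receives at most its own total size plus $w_N-w_1$.*

**Proof** Choose $\kappa$ so that the numbers $v'_i=\min\{v_i,\kappa\}$ have the same sum as $w$. The prefix inequalities remain true for $v'$. Indeed, over the truncated range the prefix sums of $v'$ are linear in $r$, those of $w$ are convex, and the inequality holds at both ends.

By the theorem of Hardy, Littlewood and Pólya [5], these inequalities and the equality of the sums imply $v'=Pw$ for a doubly stochastic matrix $P$. Their proof constructs $P$ in at most $N-1$ averaging steps. Thus we have a fractional assignment in which no slot receives more than its size.

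We round it as in [16]. For a set of $m$ slots, sort the fractions of objects it receives by nonincreasing size, and cut this sequence into $m$ portions of mass one. The matrix of all portions against all objects is doubly stochastic, so its support contains a perfect matching. Within a set, the object matched to portion $r+1$ is at most the mean size of portion $r$. The object matched to the first portion is at most the mean size of the last portion plus $w_N-w_1$. Summing proves the claim. □

For a vector $x$, define the norm
$$\|x\|_{\rm pre}=\max_r|x_1+\dots+x_r|.$$
Every sum of consecutive coordinates of $x$ has absolute value at most $2\|x\|_{\rm pre}$. A *bundle* is a set of slots of one type.

**Lemma 9** *Fix a class $j$ and a number $K=2^a$, where $a\ge1$ is an integer and $K^5\le d$. In time $d^{O(1)}$ we can construct a map $\psi$ from the types of the class to $\mathbb Z_{\ge0}^D$, with $D\le6d/K$, that has the following properties.*

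*(a) All entries are at most $2K^5$, and $\|\psi(i)\|_1\le5K^7$ for every type $i$. Each coordinate is nonzero for at most $K^4$ types.*

*(b) Consider disjoint bundles of this class with at least $K^5$ slots each, and a collection of objects of this class with at most $\mu$ objects of each type. Suppose that*
$$\Big\|\sum_{\rm slots}\psi-\sum_{\rm objects}\psi\Big\|_{\rm pre}\le e,$$
*where $\mu\ge K$ and $e$ are integers. Put $E=e+\mu/K$. After adding at most $16E$ fictitious objects of size $-2^j$, we can place one object in every slot so that no bundle receives more than its own total size. At most $17E$ objects stay unused, and the assignment is found in polynomial time.*

**Proof**

*Cells.* We sweep through the types in order and divide them into cells. Start with $x_{-1}=-2^j$ and $x_0=0$. While types remain, form cell $r=1,2,\dots$ as follows. Let $\delta=x_{r-1}-x_{r-2}$. Let $p$ be the size of the $K^4$-th remaining type, or $\infty$ if there is none.

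1. If $p>x_{r-1}+2\delta$, set $x_r=x_{r-1}+2\delta$. The cell takes all remaining types of size at most $x_r$.
2. If $x_{r-1}+\delta/K^2<p\le x_{r-1}+2\delta$, set $x_r=p$. The cell takes the next $K^4$ types.
3. If $p\le x_{r-1}+\delta/K^2$, set $x_r=x_{r-1}+\delta/K^2$. The cell takes all remaining types of size at most $x_r$, and it is called *dense*.

The sizes in cell $r$ lie in $[x_{r-1},x_r]$. A cell that is not dense has at most $K^4$ types.

There are at most $d/K^4$ steps of kinds 2 and 3, and each divides the interval length by at most $K^2=2^{2a}$. A step of kind 1 doubles the length. Before the last step the length is at most $2^j$, its initial value. Hence the number of cells is at most
$$1+(1+2a)\,d/K^4\le2d/K^3 .$$

While considering cell $r$, we replace each size $u$ by the *normalized size* $v=(u-x_{r-1})/\delta$. This does not affect the requirement in (b), since a bundle receives as many objects as it has slots. Normalized sizes in the cell lie in $[0,2]$, and in $[0,1/K^2]$ if the cell is dense.

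*The map.* Split each cell into as few *runs* of at most $K$ consecutive types as possible. The first coordinates of $\psi$ are the indicators of the runs, in sorted order. Then, for every cell that is not dense and every $m=1,\dots,2K^2$, add a *moment coordinate*. Its value is $\lfloor K^5(m/K^2-v)^+\rfloor$ for a type of this cell with normalized size $v$, and 0 for types of other cells. Here $x^+=\max\{x,0\}$. We have
$$D\le d/K+(1+2K^2)\cdot2d/K^3\le6d/K,$$
and (a) follows from the definitions.

*Filling one cell.* A *token* for a cell is an object of normalized size at most $-1$. We may treat its size as exactly $-1$. We claim that the slots of the cell can be filled as required, using its own objects and at most $6E$ tokens. Note that $E\ge1$.

Let $\Delta(\theta)$ be the number of slots minus the number of objects in the cell, counting only those of normalized size at most $\theta$. Over consecutive runs, the numbers of slots and objects differ by at most $2e$. One run has at most $K\mu$ objects. Thus
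$$\Delta(\theta)\le G:=K\mu+2e\qquad\text{for all }\theta. \tag{3}$$

Suppose first that the cell is dense. Sort the slots by size, keeping each bundle contiguous. For $i>G$, give slot $i$ the $(i-G)$-th smallest object. By (3), this object exists and is no larger than the slot. Fill the other slots, of which there are at most $G$, with remaining objects, and with at most $2e$ tokens if the objects run out.

These slots meet at most $G/K^5+1$ bundles. A bundle containing $m$ of them exceeds its size by at most $m/K^2$. Replace $\lceil m/K^2\rceil$ of its non-token objects by tokens, or all of them if there are fewer. Each replacement lowers the total by at least 1, and a bundle holding only tokens has a negative total. Hence the excess disappears. The number of tokens is at most $2e+G/K^2+G/K^5+1\le4E$.

Now suppose that the cell is not dense. It has $N\le K^4\mu+2e$ slots, and therefore at most $N/K^5\le E$ bundles. For $\theta\in[0,2]$, let
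$$\Phi(\theta)=\sum_{\rm slots}(\theta-v)^+-\sum_{\rm objects}(\theta-v)^+=\int_0^\theta\Delta(x)\,dx,$$
where the sums range over the cell. The moment coordinates give $K^5\,\Phi(m/K^2)\le2e+N$. Together with $\Phi(0)=0$ and (3), this yields
$$\Phi(\theta)\le(2e+N)/K^5+G/K^2\le2E\qquad\text{for all }\theta\in[0,2].$$

Add $\lceil2E\rceil$ tokens to the objects of the cell. There are now at least $N$ objects. Let their sorted sizes be $w_1\le w_2\le\cdots$, and let $v_1\le\dots\le v_N$ be the sizes of the slots. For $\theta\in[0,2]$, each token contributes at least 1 to $\sum_i(\theta-w_i)^+$, so
$$\sum_i(\theta-w_i)^+\ge\sum_i(\theta-v_i)^+ .$$
This also holds for $\theta=-1$. For $m\le N$, choosing $\theta=w_m$ gives
$$\sum_{i\le m}w_i=m\theta-\sum_i(\theta-w_i)^+\le m\theta-\sum_{i\le m}(\theta-v_i)=\sum_{i\le m}v_i .$$

Apply Lemma 8 to $w_1,\dots,w_N$. Each bundle exceeds its size by at most 3. Replace three of its non-token objects by further tokens, or all of them if there are fewer. In total we need at most $\lceil2E\rceil+3E\le6E$ tokens. This proves the claim.

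*Providing the tokens.* Start with a pool of $\lceil15E\rceil\le16E$ fictitious objects, and process the cells in order. Each cell draws its tokens from the pool, and afterwards all its unused objects and tokens go into the pool. A cell adds at most $2e+6E\le8E$ of its own objects in this way.

Before cell $r$ is processed, the prefix bound on the run coordinates shows that the pool has at least $15E-e\ge14E$ objects. At most $8E$ of them come from cell $r-1$. All the others have size at most $x_{r-2}$, so they are tokens for cell $r$. Thus at least $6E$ tokens are available. At the end, the pool has at most $\lceil15E\rceil+e\le17E$ objects. □

### 2.5 An algorithm for the case $n<d^4$

#### 2.5.1 Plans

In a pattern, all slots of the same type form one bundle. Its *level* is the integer $a\ge0$ for which the number of its slots lies in $[32^a,32^{a+1})$. A level $a\ge1$ can occur in class $j$ only if $32^a\le\min\{d,\tau_j\}$.

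We work with vectors that have two *cost coordinates* and one *block* of coordinates for every pair $(j,a)$ such that $a=0$ or $32^a\le\min\{d,\tau_j\}$. There are $O(\log^2d)$ blocks. Block $(j,0)$ has one coordinate for each type of class $j$, and $\psi_{j,0}(i)$ is the unit vector of type $i$. For $a\ge1$, block $(j,a)$ has the coordinates of the map $\psi_{j,a}$ given by Lemma 9 with $K=2^a$.

There are three kinds of *columns*, and $2^{O(d)}$ columns in total.

- A pattern $S$ has cost coordinates $(qf(S),qf(S))$. Each of its slots adds $\psi_{j,a}(i)$ to block $(j,a)$, where $j$ and $i$ are the class and type of the slot, and $a$ is the level of its bundle.
- A loose item of class $j$ and type $i$ has cost coordinates $(1,\lceil du_i\rceil/d)$, and has $\psi_{j,0}(i)$ in block $(j,0)$.
- A *transfer* of class $j$ and type $i$ to a level $a\ge1$ has cost coordinates $(0,0)$. It has $\psi_{j,0}(i)$ in block $(j,0)$ and $-\psi_{j,a}(i)$ in block $(j,a)$. It reserves one item for the bundles of level $a$.

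A *plan* is a multiset of columns. The target $b_{j,0}$ for block $(j,0)$ is the vector of multiplicities in $I''$, and the target for every other block is $b_{j,a}=0$. For a vector $z$ with cost coordinates $z_1,z_2$ and blocks $z_{j,a}$, define
$$\|z\|=|z_1|+|z_2|+68\sum_{j,a}2^j\|z_{j,a}\|_{\rm pre},$$
$$\Psi(z)=\max\{z_1,z_2\}+68\sum_{j,a}2^j\|z_{j,a}-b_{j,a}\|_{\rm pre}.$$
The triangle inequality gives $|\Psi(z)-\Psi(z')|\le\|z-z'\|$.

**Lemma 10** *A plan whose columns sum to $z$ can be converted into a packing with at most $\lceil(\Psi(z)+O(n/d))/q\rceil$ bins. The time is polynomial in $n$, $d$ and the number of columns of the plan.*

**Proof** The patterns and loose items of the plan form a selection of cost $\max\{z_1,z_2\}$. Fix a class $j$, and let $e_a=\|z_{j,a}-b_{j,a}\|_{\rm pre}$.

Block $(j,0)$ counts the slots in bundles of level 0, the loose items and the transfers. Regard all of these as slots, and apply Lemma 3 with $e=2e_0$. At most $2\tau_j+2e_0$ items are left out.

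Next consider a level $a\ge1$. Regard the transfers to this level as objects, each having the size of its type. There are at most $\mu=\tau_j+2e_0$ of each type, because all columns are nonnegative in block $(j,0)$. Apply Lemma 9(b) to these objects and the bundles of level $a$, with
$$E_a=e_a+2^{-a}(\tau_j+2e_0).$$
A transfer that is placed in a bundle passes its item, if it has one, to the pattern of that bundle. The items of unused transfers are left out. For each fictitious object placed in a pattern $S$, add $2^j$ to $o_S$.

After doing this for all classes, we have an assignment as in Lemma 6. Class $j$ contributes to $\Lambda$ at most
$$2^j\Big(2\tau_j+2e_0+33\sum_{a\ge1}E_a\Big)\le2^j\Big(35\tau_j+68\sum_{a\ge0}e_a\Big).$$
The lemma follows from (2). □

For the analysis, we fix a *reference plan*. It consists of the selection from Lemma 5 and, for every slot in a bundle of level $a\ge1$, one transfer of its type to level $a$. It has at most $4n$ columns, and its sum $z^*$ meets every target exactly. Hence
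$$\Psi(z^*)\le q\cdot\mathrm{OPT}+3n/d\le4n. \tag{4}$$

Restrict the columns of the reference plan to a block $(j,a)$, and let $K=2^a$. The following bounds hold for all $a\ge0$.

- **(P1)** The block has at most $6d/K$ coordinates.
- **(P2)** Each column has $\ell_1$-norm at most $10K^7d\,2^{-j}$.
- **(P3)** The $\ell_1$-norms of the columns sum to at most $10K^7n_j\le10K^7d\tau_j$.
- **(P4)** If $\tau_j\ge1$, the squares of the entries in any one coordinate sum to at most $256K^{23}\tau_j$.

To verify them, note that the dimension bound and part (a) of Lemma 9 also hold for $\psi_{j,0}$ with $K=1$. Then (P2) follows because a column involves at most $2d\,2^{-j}$ items of class $j$. For (P3), each item contributes to the block at most twice. For (P4), an entry has absolute value at most $K^4\cdot32K^5\cdot2K^5=64K^{14}$, and the absolute values in one coordinate sum to at most $2\cdot K^4\tau_j\cdot2K^5=4K^9\tau_j$.

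#### 2.5.2 A small set of states

Let $h$ be the smallest integer with $2^h\ge64n^2$. We will distribute a plan over the leaves of a complete binary tree of depth $h$. For a depth $t\in\{0,\dots,h\}$ and a block $(j,a)$, write
$$K=2^a,\qquad\omega=\tau_j/2^t,\qquad\eta=\min\{\omega,1/\omega\},\qquad\rho=20K^{12}d\,(\eta^{1/4}+2^{-j}).$$
The *center* of the block is $c=b_{j,a}/2^t$ if $\omega\ge1$, and $c=0$ otherwise. It is an integer vector, since $\omega$ is a power of two.

The set $\mathcal N_t$ of *states* at depth $t$ consists of all vectors whose cost coordinates are multiples of $1/d$ in $[0,4n]$, and in which every block has the form
$$c+\sigma w,\qquad\sigma\in\{1,\dots,2n\},\quad w\text{ integral},\quad\|w\|_1\le\rho .$$
The scale $\sigma$ may differ between blocks.

**Lemma 11** *Each set $\mathcal N_t$ has $2^{O(d)}$ elements and can be listed in time $2^{O(d)}$.*

**Proof** Since $n<d^4$, there are $2^{O(\log^3d)}$ choices for the cost coordinates and the scales. By Lemma 4 and (P1), the logarithm of the number of choices for the vectors $w$ is
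$$O\Big(\sum_{j,a}(d/K)^{13/14}\rho^{1/14}\Big)=O\Big(d\sum_{a}2^{-a/14}\sum_j\big(\eta^{1/56}+2^{-j/14}\big)\Big).$$
By (2), at a fixed depth each power of two is the value of $\omega$ for at most two classes. All the sums are therefore bounded by geometric series, and the expression is $O(d)$. □

**Lemma 12** *The columns of the reference plan can be placed on distinct leaves so that the following holds. Let $z_\nu$ be the sum of the columns in the subtree of a node $\nu$. There are states $y_\nu$, each belonging to the depth of its node, such that $\sum_\nu\|z_\nu-y_\nu\|=O(n/d)$.*

**Proof** Place the columns on leaves independently and uniformly at random. Fix a node $\nu$ of depth $t$. By (4), the cost coordinates of $z_\nu$ can be copied to $y_\nu$.

Consider a block $(j,a)$. Let $x$ be this block of $z_\nu$, and let $L=\|x-c\|_1$. If $L\le\rho$, we copy $x$ without error.

Otherwise let $\sigma=\lceil L/\rho\rceil\le2L/\rho$. By (P3) we have $L\le11K^7n_j\le22K^7n$, while $\rho\ge20K^{12}$. Hence $\sigma\le2n$. Move a point along the real line, starting at 0, through the successive prefix sums of $(x-c)/\sigma$. Let $W_r$ be the last integer it has visited when it reaches the $r$-th prefix sum, and put $w_r=W_r-W_{r-1}$ with $W_0=0$.

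Each unit change of the last visited integer takes at least one unit of movement, so $\|w\|_1\le L/\sigma\le\rho$. Also, $W_r$ is within 1 of the $r$-th prefix sum. Thus $c+\sigma w$ is an allowed block, and
$$\|x-(c+\sigma w)\|_{\rm pre}\le\sigma\le2L/\rho. \tag{5}$$
We now bound the expected error in this block.

*Case $\omega\ge1$.* The expectation of $x$ is $c$. By (P4), each coordinate has variance at most $256K^{23}\omega$. With (P1), this gives $\mathbb E L\le96K^{11}d\sqrt\omega$. Since $\rho\ge20K^{12}d\,\omega^{-1/4}$, the expected error is at most $10\,\omega^{3/4}/K$.

*Case $\omega<1$.* Here $c=0$. Let $X_i$ be the $\ell_1$-norm of column $i$ in this block if the column lies in the subtree of $\nu$, and let $X_i=0$ otherwise. Put $X=\sum_iX_i\ge L$ and $P=\sum_{i\ne i'}X_iX_{i'}$.

By (P2), $X_i\le\rho/2$. An error occurs only if $X>\rho$, and in that event
$$P\ge X^2-X\rho/2\ge X\rho/2.$$
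By (5), the error is therefore always at most $4P/\rho^2$. Independence and (P3) give $\mathbb E P\le(10K^7d\omega)^2$. Since $\rho\ge20K^{12}d\,\omega^{1/4}$, the expected error is at most $\omega^{3/2}/K$.

There are $2^t=\tau_j/\omega$ nodes of depth $t$. In both cases, their expected errors in the block sum to at most $10\,\tau_j\eta^{1/4}2^{-a}$. As $t$ varies, $\omega$ runs through distinct powers of two, so the sum over $t$ and $a$ is $O(\tau_j)$. By (2),
$$\mathbb E\sum_\nu\|z_\nu-y_\nu\|=O\Big(\sum_j2^j\tau_j\Big)=O(n/d).$$

The total error is at most twice its expectation with probability at least $1/2$. The probability that some two columns share a leaf is at most $\binom{4n}{2}2^{-h}\le1/8$. Hence a placement with both required properties exists. □

#### 2.5.3 Description of the scheme

Randomness was used only in the analysis. The algorithm computes the following table, from depth $h$ up to the root. For $y\in\mathcal N_h$, let
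$$F_h(y)=\min\{\|y-v\|: v\text{ is a column or }v=0\}.$$
For $t<h$ and $y\in\mathcal N_t$, let
$$F_t(y)=\min_{y',y''\in\mathcal N_{t+1}}\big\{F_{t+1}(y')+F_{t+1}(y'')+\|y-y'-y''\|\big\}.$$
It then chooses $y\in\mathcal N_0$ minimizing $\Psi(y)+F_0(y)$. Following the minimizing choices down to the leaves gives a plan with at most $2^h=d^{O(1)}$ columns.

**Lemma 13** *If $n<d^4$, a packing with at most $\lceil\mathrm{OPT}+O(n/(qd))\rceil$ bins can be found in time $2^{O(d)}$.*

**Proof** There are $O(\log d)$ depths, and there are $2^{O(d)}$ columns and states. So the table takes time $2^{O(d)}$.

Let $z$ be the sum of the computed plan. Induction and the triangle inequality give $\|z-y\|\le F_0(y)$, and hence $\Psi(z)\le\Psi(y)+F_0(y)$.

Now take the states from Lemma 12, and let $y^*$ be the one at the root. Substituting them into the recurrence gives $F_0(y^*)\le2\sum_\nu\|z_\nu-y_\nu\|$. Moreover, $\Psi(y^*)\le\Psi(z^*)+\|z^*-y^*\|$. By the choice of $y$ and by (4),
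$$\Psi(z)\le\Psi(y^*)+F_0(y^*)\le q\cdot\mathrm{OPT}+O(n/d).$$
Lemma 10 turns the plan into the required packing in time $d^{O(1)}$. □

The complete algorithm is shown in Figure 1.

> **Input:** $I$, $k$ and $\varepsilon$.
>
> 1. If $u(I)\ge n-1$ or $q\ge n-1$, pack $I$ by Lemma 1 and stop.
> 2. Cut and group the items (Section 2.1), and list the patterns (Section 2.2).
> 3. If $n\ge d^4$, solve and round the linear program of Lemma 7, and assign the items by Lemma 3.
> 4. Otherwise, do the following.
>    - (a) Construct the maps of Lemma 9, the columns and the states.
>    - (b) Compute the table $F$ and recover a plan.
>    - (c) Assign the items as in Lemma 10.
> 5. Turn the assignment into a packing by Lemma 6.

*Figure 1: The approximation scheme.*

**Theorem 1** *For every $k\ge2$ and $0<\varepsilon\le1$, a packing of splittable items with at most $k$ parts per bin and at most $\lceil(1+\varepsilon)\mathrm{OPT}\rceil$ bins can be computed deterministically with $2^{O(1/\varepsilon)}+O(n\log n)$ arithmetic operations. The constants do not depend on $k$.*

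**Proof** If Step 1 applies, the packing is optimal. Otherwise, Lemmas 7 and 13 give at most $\lceil\mathrm{OPT}+Cn/(qd)\rceil$ bins for an absolute constant $C\ge1$. By (1), $n/q\le2\,\mathrm{OPT}$. Take $d$ to be the smallest power of two that is at least $2C/\varepsilon$. □

Since $\mathrm{OPT}\le f(I)\le2\,\mathrm{OPT}$, the choice $\varepsilon=1/f(I)$ gives at most $\mathrm{OPT}+1$ bins in time $2^{O(\mathrm{OPT})}+O(n\log n)$, for every $k$.

**Theorem 2** *For every $k\ge2$ and $0<\varepsilon\le1$, there is a deterministic $(1+\varepsilon)$-approximation that performs $2^{O(k/\varepsilon)}+O(n\log n)$ arithmetic operations. On inputs with $k\le\varepsilon n$, it performs only $2^{O(1/\varepsilon)}+O(n\log n)$ operations.*

**Proof** If $k\le\varepsilon n$, then $\varepsilon\,\mathrm{OPT}\ge1$. Apply Theorem 1 with $\varepsilon/2$, and use $\lceil x/2\rceil\le x$ for $x\ge1$. Otherwise $n<k/\varepsilon$, and Lemma 2 gives an optimal packing in time $2^{O(n)}\le2^{O(k/\varepsilon)}$. □

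If $k=o(n)$, then for each $\varepsilon$ the second case of this proof occurs only for bounded $n$. So we obtain an EPTAS for the entire range of $k$ covered in [2].

## 3 A conditional lower bound on the running time

In PARTITION, we are given positive integers $p_1,\dots,p_N$ with sum $2B$, and we ask whether some subset has sum $B$. The problem is equivalent to SUBSET SUM up to a constant number of additional integers. The fastest algorithm for SUBSET SUM known to us is randomized and takes time $O(2^{0.49N})$ [14].

Jansen, Land and Land [7] derived bounds of the kind below for other packing problems from the Exponential Time Hypothesis. A refutation of that hypothesis has been announced [15], so we state our bound directly in terms of PARTITION.

**Theorem 3** *For every $k\ge2$, an instance of PARTITION with $N$ integers can be decided by one call to a $(1+\varepsilon)$-approximation with cardinality bound $k$, on $N+O(k)$ items, where $k/\varepsilon\le2N+3k$. In particular, if for some fixed $k$ there is an approximation scheme with running time $2^{o(1/\varepsilon)}$ times a polynomial in the input length, then PARTITION can be solved in time $2^{o(N)}$ times a polynomial in the input length.*

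**Proof** We may assume that every $p_i<B$, since otherwise the answer is immediate. Append between $q-1$ and $2q-2$ zeros, so that the number $n$ of integers satisfies $n\equiv2\pmod q$. Create items with $s_i=(1-p_i/B)/q>0$. Their total size is the integer $m=(n-2)/q$, and every set $S$ satisfies
$$q\,s(S)=|S|-p(S)/B .$$

Suppose that the integers have a partition into two sets of sum $B$. Give one set at most $q-1$ zeros so that its cardinality is 1 modulo $q$, and give the remaining zeros to the other set. Its cardinality is then 1 modulo $q$ as well. Both sets have $f(S)=s(S)$, so $\mathrm{OPT}=m$.

Conversely, suppose that $\mathrm{OPT}=m$. In an optimal partition from Lemma 2, every set has $f(S)=s(S)$. Then $p(S)/B=|S|-qf(S)$ is a nonnegative integer that is at most 1. These numbers sum to 2, so some set has $p(S)=B$.

For $\varepsilon=1/(m+1)$, a $(1+\varepsilon)$-approximation uses $m$ bins exactly when $\mathrm{OPT}=m$. Finally, $k(m+1)\le k(N/q+3)\le2N+3k$. □

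## 4 Conclusions

We have shown that splittable items can be packed into $\lceil(1+\varepsilon)\mathrm{OPT}\rceil$ bins in time $2^{O(1/\varepsilon)}+O(n\log n)$, whatever the cardinality bound. Without the ceiling, the exponent $O(k/\varepsilon)$ suffices, and replacing it by $o(k/\varepsilon)$ would give a subexponential algorithm for PARTITION. The reduction relies on the approximation being exact, so it says nothing about algorithms that may use one additional bin. It remains open whether the guarantee of Theorem 1 can be achieved with exponent $o(1/\varepsilon)$.

## References

[1] Fan Chung, Ronald Graham, Jia Mao, and George Varghese. Parallelism versus memory allocation in pipelined router forwarding engines. *Theory of Computing Systems*, 39(6):829–849, 2006.

[2] Leah Epstein, Asaf Levin, and Rob van Stee. Approximation schemes for packing splittable items with cardinality constraints. *Algorithmica*, 62:102–129, 2012.

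[3] Leah Epstein and Rob van Stee. Improved results for a memory allocation problem. *Theory of Computing Systems*, 48:79–92, 2011.

[4] Wenceslas Fernandez de la Vega and George S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[6] Klaus Jansen, Stefan Kratsch, Dániel Marx, and Ildikó Schlotter. Bin packing with fixed number of bins revisited. *Journal of Computer and System Sciences*, 79(1):39–49, 2013.

[7] Klaus Jansen, Felix Land, and Kati Land. Bounding the running time of algorithms for scheduling and packing problems. *SIAM Journal on Discrete Mathematics*, 30(1):343–366, 2016.

[8] Klaus Jansen, Felix Ohnesorge, and Lis Pirotton. Linear configuration support for additive-one bin packing. arXiv:2612.07749, 2026.

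[9] Klaus Jansen and Lars Rohwedder. On integer programming, discrepancy, and convolution. *Mathematics of Operations Research*, 48(3):1481–1495, 2023.

[10] G. Jaykrishnan and Asaf Levin. EPTAS for the dual of splittable bin packing with cardinality constraint. *Theoretical Computer Science*, 979:114202, 2023.

[11] Narendra Karmarkar and Richard M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proc. FOCS 1982*, pages 312–320.

[12] Peter Kling, Alexander Mäcker, Sören Riechers, and Alexander Skopalik. Sharing is caring: Multiprocessor scheduling with a sharable resource. In *Proc. SPAA 2017*, pages 123–132.

[13] Kassian Kobert, Tomáš Flouri, Andre Aberer, and Alexandros Stamatakis. The divisible load balance problem and its application to phylogenetic inference. In *Proc. WABI 2014*.

[14] OpenAI. Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math, October 2026.

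[15] OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, October 2026.

[16] David B. Shmoys and Éva Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.

[17] Alastair J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*, 3(3):253–256, 1977.
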